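# Density estimation under a step-function density ratio model with few or no controls

Claude

*Autonomous unpublished manuscript*

The limits of density estimation are studied under a two-sample density ratio model whose log ratio is a bounded step function with at most $d$ jumps. The target density is supported on the unit interval, and its logarithm lies in a known Hölder ball of order $s>1$. There are $n_1$ cases and $n_0\le n_1$ controls, possibly none. When the cut points are known, we find the order of the minimax mean integrated square error, at their least favourable placement, for all $n_0$, $n_1$ and $d$. When they are unknown, we find its order, logarithm included, whenever it exceeds the known-ratio rate by a power of $n_1$. In particular, the cases alone give a uniformly consistent estimate if and only if $d=o(n_1^{1/2})$ in the first situation, and if and only if $d=o\{(n_1\log n_1)^{1/3}\}$ in the second. With scarce controls, the pooled kernel estimator of Cheng and Chu can be improved by a power of the sample size, and our lower bounds show how far the improvement can go.

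*Keywords:* biased sampling; case–control data; change points; deconvolution; density ratio model; minimax lower bound

## 1. Introduction

Data often come from a reweighted version of the density of interest, with a weight that is constant within categories. Records may be retained at different rates in different ranges of a variable. In the model of publication bias of Hedges (1992), the chance that a study is reported changes only at certain significance levels. The rates are seldom recorded, and the thresholds may be unknown as well. An unweighted sample would settle the matter, but it may be small or unavailable.

Let $X_1,\dots,X_{n_0}$ be controls with density $g$, and let $Z_1,\dots,Z_{n_1}$ be cases with density $h$, all independent. The two-sample density ratio model is
$$h(t)=g(t)\exp\{\alpha+r(t)\beta\},\tag{1.1}$$
where $r$ is a row vector of $d$ functions. Cheng and Chu (2004) first estimate $(\alpha,\beta)$ by logistic regression and then smooth the reweighted pooled sample. They take $d$ fixed and $n_0/(n_0+n_1)\to\zeta\in(0,1)$. Their estimator has the smallest asymptotic variance in a class of weighted kernel estimators, and its advantage over the controls-only estimator grows as $\zeta$ decreases. At the other extreme, Jones (1991) needs no controls but must know the ratio. It is natural to ask what any estimator can achieve when the ratio is unknown and controls are scarce.

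We answer this question for
$$r(t)=\{I(t\ge\tau_1),\dots,I(t\ge\tau_d)\},\tag{1.2}$$
which corresponds to logistic regression on a categorized exposure. Since $g$ is smooth and the ratio is not, the cases themselves carry information about $\beta$. Logistic regression does not use this information.

To describe the answer, suppose that $\log g$ has a bounded second derivative. With a known ratio, the minimax mean integrated square error has order $n_1^{-4/5}$. With known cut points $\tau_i$, placed least favourably, not knowing $\beta$ adds a term of order
$$\min\Big\{(1+n_0)^{-4/5},\ \Big(\frac{d^2}{n_1}\Big)^{4/5},\ \Big(\frac{d^2}{n_0^2\,n_1}\Big)^{4/13}\Big\}.$$
With unknown cut points the risk has order
$$\min\Big\{(1+n_0)^{-4/5},\ \Big(\frac{d^3}{n_1\log n_1}\Big)^{4/5},\ \Big(\frac{d^3}{n_0^3\,n_1\log n_1}\Big)^{4/17}\Big\},$$
provided that this is at least $n_1^{-4/5+\epsilon}$ for a fixed $\epsilon>0$. Thus ignorance of the cut points can cost a power of $d$, and the logarithm works in the statistician's favour.

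Section 2 motivates these rates and defines an estimator. The minimax bounds, and a comparison with the pooled kernel estimator, are in Section 3. Section 4 treats sampling without controls, and Section 5 lists the limitations. Proofs are collected in the Appendix.

We end this section with the related work. Fokianos (2004) and Aubin and Leoni-Aubin (2007) pool several samples under a fixed density ratio model. Efromovich (2004) gives sharp minimax results for a known weight. Gilbert *et al.* (1999) study identifiability when the weight has unknown parameters and $g$ is unrestricted; a single weighted sample is then not enough. Chen (2026) shows, for parametric targets, that some parameters can be estimated at the rate of a massive tilted sample. A single density jump is estimated by McCrary (2008), and regression with a step function plus a smooth term is studied by Pein (2021). Rates involving a product of two sample sizes occur in the transfer problems of Zamolodtchikov (2026) and Xiang *et al.* (2026). We know of no earlier minimax rates for the present problem.

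Several of our devices are borrowed. Integrating slopes to remove unknown local constants is the umbrella integration of Kästner and Thiel (2005). The Fourier method for a mean under shift contamination, with its logarithmic gain, comes from work on the empirical null (Cai and Jin 2010; Kotekal and Gao 2024). Lower bounds by moment matching follow Lepski *et al.* (1999). The main new steps are a random staircase that conceals a smooth drift, and a multiscale argument that handles arbitrarily clustered cut points without losing a logarithm.

## 2. Motivation and definition of the estimator

Write $f=\log g$ and $v=\log(h/g)$. Let $s>1$ be the smoothness of $f$, and let $L$ bound $f$ and $v$ as in (C1) and (C2) of Section 3. Put
$$q=\lceil s\rceil-1,\qquad a=\frac{2s}{2s+1}.$$

We begin with a heuristic. Away from the cut points, $h'/h=f'$. Divide an interval of length $\ell$ containing $m$ cut points into bins of width $b\asymp\ell/m$, so that most bins contain none. Each such bin estimates $f'$ with variance of order $(n_1b^3)^{-1}$.

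If these bins are known, we can average them. Balancing the variance against the squared bias $\ell^{2s-2}$ gives $\ell^{2s+1}\asymp m^2/n_1$. If they are unknown, a fixed fraction of the estimates is contaminated. A median then gains nothing from averaging, which suggests $\ell^{2s+1}\asymp m^3/n_1$. However, the sampling noise has a known structure even in contaminated bins, and removing it by deconvolution gains a factor $\log n_1$.

We now give the definitions. Put $\nu=n_1/4$. Take two disjoint groups of cases, $\mathcal Z$ and $\mathcal Z'$, with independent Poisson$(\nu)$ sizes, and return the uniform density if there are not enough cases. All final estimates are truncated to $[0,e^L]$. At a cost of $Ce^{-cn_1}$ in risk, we may then treat $\mathcal Z$ and $\mathcal Z'$ as independent Poisson processes with intensity $\nu h$.

Let $K$ be a smooth kernel supported in $(-\frac12,\frac12)$, with integral one and vanishing moments of orders $1,\dots,q$. Set $K_b=b^{-1}K(\cdot/b)$. Let $\chi$ be a function with two bounded derivatives, with values in a compact subset of $(0,\infty)$, and equal to the identity on $[e^{-2L},e^{2L}]$. For a bin with centre $x$ and width $b$, define
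$$\psi_x(u)=\frac{K_b'(x-u)}{\chi\{\nu^{-1}\sum_{Z\in\mathcal Z'}K_b(x-Z)\}},\qquad \hat\theta_x=\nu^{-1}\sum_{Z\in\mathcal Z}\psi_x(Z),\qquad\theta_x=\int\psi_xh .$$
For an interval $I$, let $\hat h_I$ be the orthogonal series estimate of $h$ on $I$ by polynomials of degree at most $q$, computed from $\mathcal Z$. Put $\hat y_I=\log\chi(\hat h_I)$. Intervals are closed on the left and open on the right. Dyadic intervals of level $j$ have length $\ell_j=2^{-j}$.

For unknown cut points, fix $\epsilon\in(0,a)$ and set
$$\sigma=\frac{3s}{2s+1}>1,\qquad\eta=\frac\epsilon3\Big(1-\frac1\sigma\Big),\qquad m_j=(\ell_j^{2s+1}n_1\log n_1)^{1/3}.\tag{2.1}$$
Let $J$ be the first level with $m_J\le n_1^\eta$. The constants $c_0,C_1,C_2$ below are chosen in the Appendix.

*Step 1.* Divide each dyadic interval $I$ of level $j\le J$ into $B=\lceil20qm_j\rceil$ equal bins. With $\Lambda=c_0\ell_j^{1-s}$, put
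$$W_x(\lambda)=\prod_{Z\in\mathcal Z}\{1+\mathrm i\lambda\psi_x(Z)/\nu\},\qquad U_x(y)=\frac1\Lambda\int_0^\Lambda\mathrm{Re}\{W_x(\lambda)e^{-\mathrm i\lambda y}\}\,\mathrm d\lambda .$$
The Poisson product formula gives $\mathrm E\{W_x(\lambda)\mid\mathcal Z'\}=e^{\mathrm i\lambda\theta_x}$, whether or not the bin contains a cut point. Hence
$$\mathrm E\{U_x(y)\mid\mathcal Z'\}=\phi\{\Lambda(\theta_x-y)\},\qquad\phi(z)=\frac{\sin z}{z}.\tag{2.2}$$
Let $\hat P_I$ maximize $B^{-1}\sum_xU_x\{P(x)\}$. The maximum is over polynomials of degree less than $q$ whose coefficients about the left end of $I$ are multiples of $1/n_1$ in $[-L-1,L+1]$.

*Step 2.* Let $I_j(t)$ be the interval of level $j$ containing $t$. Starting from $[-L,L]$, intersect successively the closed intervals
$$\hat P_{I_j(t)}(t)\pm C_1\ell_j^{s-1},\qquad j=0,\dots,J.$$
Let $\hat P(t)$ be the midpoint of the last non-empty intersection. This is the rule of Goldenshluger and Nemirovski (1997).

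*Step 3.* Put $t_i=i\ell_J$, $T_i=[t_i,t_{i+1})$ and $\hat y_i=\hat y_{T_i}(t_i)$. Let $\xi_i$ be $\hat y_{i+1}-\hat y_i-\int_{T_i}\hat P$, truncated to $[-C_2\ell_J^s,C_2\ell_J^s]$. Define
$$\hat f(t)=\int_0^t\hat P+\sum_{i:\,t_{i+1}\le t}\xi_i,\qquad\check g=\min\Big\{e^L,\ e^{\hat f}\Big/\int_0^1e^{\hat f}\Big\}.\tag{2.3}$$
The corrections $\xi_i$ keep slope errors from accumulating over long stretches without cut points.

*Step 4.* For a partition $\mathcal P$ into intervals, let $\mathcal S(\mathcal P)$ be the space of functions that, on each interval, equal a polynomial of degree at most $q$ plus a multiple of $e^{\hat f}$. When there are enough controls, we fit them by least squares over a net in a union of such spaces. Otherwise we use $\check g$.

## 3. Minimax risks and relative efficiency

We work under the following assumptions, with $s>1$ and $L>0$ fixed.

(C1) $g=e^f$ is a density on $[0,1)$, with $|f^{(i)}|\le L$ for $0\le i\le q$ and $|f^{(q)}(t)-f^{(q)}(u)|\le L|t-u|^{s-q}$.

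(C2) $h=ge^v$ is a density, where $|v|\le L$ and $v$ is a right-continuous step function whose jumps lie in a set $\tau$ of at most $d$ cut points.

(C3) $0\le n_0\le n_1$, $n_1\ge3$ and $d\ge1$.

No separation of the cut points and no minimum jump size is assumed. With $\|\cdot\|$ the norm of $L_2[0,1)$, define
$$R^{\rm kn}=\sup_\tau\,\inf_{\hat g}\,\sup_{g,v}\mathrm E\|\hat g-g\|^2,\qquad R^{\rm un}=\inf_{\hat g}\,\sup_{\tau,g,v}\mathrm E\|\hat g-g\|^2,$$
where the infima are over all estimators. Put $N_2=n_1/d^2$ and $N_3=n_1\log n_1/d^3$. For $\kappa=2,3$, let
$$\rho_\kappa=\min\big\{(1+n_0)^{-a},\ N_\kappa^{-a},\ (n_0^\kappa N_\kappa)^{-a/(1+\kappa a)}\big\}.\tag{3.1}$$
The last term is infinite when $n_0=0$.

**Theorem 3.1.** *Under* (C1)–(C3), *there are positive constants $c,C$, depending only on $s$ and $L$, such that*
$$c(n_1^{-a}+\rho_2)\le R^{\rm kn}\le C(n_1^{-a}+\rho_2).$$

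**Theorem 3.2.** *Under* (C1)–(C3), *for every $\epsilon\in(0,a)$,*
$$c(n_1^{-a}+\rho_3)\le R^{\rm un}\le C_\epsilon(n_1^{-a+\epsilon}+\rho_3),$$
*where $c>0$ depends only on $s,L$, and $C_\epsilon$ only on $s,L,\epsilon$. In particular, $R^{\rm un}\asymp\rho_3$ whenever $\rho_3\ge n_1^{-a+\epsilon}$.*

**Remark 3.1.** The bounds in Theorem 3.2 match if, for some fixed $\epsilon'>0$, we have $d\ge n_1^{\epsilon'}$ and $n_0\le n_1^{-\epsilon'}\min(n_1,dn_1^a)$.

**Remark 3.2.** The first term of (3.1) corresponds to using only the controls. The second corresponds to using only the cases, which are then worth $N_\kappa$ observations from $g$. The third is of smaller order than both when
$$N_\kappa^{a}\ll n_0\ll N_\kappa^{(2s+1)/(2s+1-\kappa)}.$$
In this range the cases supply the shape of $g$ on long intervals, and the controls supply its level on each.

**Remark 3.3.** By Theorem 3.1, $R^{\rm kn}$ has the known-ratio order $n_1^{-a}$ if and only if
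$$\min\{d,\ n_1/n_0,\ dn_1^a/n_0\}=O(1).$$
At the level of rates, this is exactly how far the assumptions of fixed $d$ and comparable sample sizes can be relaxed for the model (1.2).

**Remark 3.4.** Take $s=2$ and equally spaced cut points. Let $\tilde g$ be the estimator of Cheng and Chu, with a symmetric probability kernel $K^0$ on $[-1,1]$ and any non-random bandwidth $b$. Once $d$ and $n_0$ exceed a constant,
$$\sup_{g,v}\mathrm E\|\tilde g-g\|^2\ge c\min(d/n_0,\ n_0^{-4/5}).\tag{3.2}$$

To see this, let $G$ and $\hat G$ be the true and empirical distributions of the controls. The fitted weights spread the mass $\hat G(S)$ evenly over the pooled observations in each stratum $S$. We keep this formula when a stratum lacks cases or controls. Given the stratum counts, $\tilde g$ has mean $\sum_S\hat G(S)K_b^0*g_S$, where $g_S=g1_S/G(S)$. Its risk is therefore at least
$$\|K_b^0*g-g\|^2+n_0^{-1}\Big\{\sum_SG(S)\|K^0_b*g_S\|^2-\|K_b^0*g\|^2\Big\}.$$
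For a fixed smooth $g$ with $g''\not\equiv0$, the first term is at least $c\min(b^4,1)$. For strata away from the ends, $\|K_b^0*g_S\|^2\ge(|S|+2b)^{-1}$. Treating $b\ge n_0^{-1/5}$ and $b<n_0^{-1/5}$ separately gives (3.2).

**Example 3.1.** Let $s=2$, $d\asymp n_1^{1/10}$ and $n_0\asymp n_1^\gamma$. Table 1 gives the exponent $e$ for which the risk is $n_1^{-e+o(1)}$. In the first three columns, an estimator that does not know the cut points beats $\tilde g$, which does, by a power of $n_1$.

**Table 1.** Exponents of the risk in Example 3.1

| | $\gamma=0.2$ | $\gamma=0.5$ | $\gamma=0.7$ | $\gamma=0.9$ |
|---|---|---|---|---|
| $\tilde g$, at best | 0.160 | 0.400 | 0.600 | 0.800 |
| $R^{\rm un}$ | 0.560 | 0.560 | 0.659 | 0.800 |
| $R^{\rm kn}$ | 0.640 | 0.640 | 0.677 | 0.800 |

## 4. An application to sampling without controls

When $n_0=0$, logistic regression cannot be carried out. The next result says how many unknown sampling rates can nevertheless be undone.

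**Theorem 4.1.** *Assume* (C1)–(C3).

(i) *Let $n_1\to\infty$ with $n_0$ bounded, possibly zero. Then $R^{\rm kn}\to0$ if and only if $d=o(n_1^{1/2})$, and $R^{\rm un}\to0$ if and only if $d=o\{(n_1\log n_1)^{1/3}\}$.*

(ii) *The estimator $\check g$ of* (2.3) *uses neither controls, nor the cut points, nor $d$. It satisfies*
$$\mathrm E\sup_t|\check g(t)-g(t)|^2\le C_\epsilon\Big\{n_1^{-a+\epsilon}+\Big(\frac{d^3}{n_1\log n_1}\Big)^{a}\Big\}.$$

**Remark 4.1.** Take $d\asymp n_1^{2/5}$ and no controls. With known cut points the risk has order $n_1^{-a/5}$. With unknown cut points no estimator is uniformly consistent. Neither threshold in (i) depends on $s$, so no finite amount of extra smoothness removes this gap.

## 5. Final remarks

We have determined how far a large weighted sample can replace controls when the weight is a step function. The step form must hold exactly. If a linear term is added to (1.2), then $g$ and its small exponential tilts can produce the same $h$, and controls become indispensable.

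For unknown cut points we have not found the exact order when the risk is within $n_1^{o(1)}$ of $n_1^{-a}$. Theorem 3.1 concerns the least favourable cut points, and a particular placement may allow a faster rate. We have not treated $s\le1$ or adaptation to $s$ and $L$. The estimators are built to attain rates, and we make no claim about their performance in small samples.

## Appendix

The constants $c,C$ depend only on $s$ and $L$, and also on $\epsilon$ in the upper bounds for unknown cut points. Since the loss is bounded, we may take $n_1$ large in all upper bounds.

For the relevant $\kappa$, put $k(\ell)=(N_\kappa\ell^{2s+1})^{-1/\kappa}$. Then $\ell_\rho=\rho_\kappa^{1/(2s)}$ is the largest $\ell$ satisfying
$$(1+n_0)\ell^{2s+1}\le1,\qquad k(\ell)\ge\max(1,n_0\ell^{2s}).\tag{A.1}$$
If the first inequality is an equality at $\ell_\rho$, the upper bounds in Theorems 3.1 and 3.2 follow from the usual piecewise polynomial estimator based on the controls, or from a constant if $n_0=0$. In proving those bounds we may therefore assume that
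$$k(\ell)\le\max(1,n_0\ell^{2s})\qquad\text{for all }\ell\ge\ell_\rho.\tag{A.2}$$

Call an interval *clean* if it contains no cut point.

**Lemma A.1.** *For a clean bin of width $b$ and centre $x$, and for a point $t$ in a clean interval $I$ of length $\ell$,*
$$|\mathrm E\hat\theta_x-f'(x)|\le C\{b^{s-1}+(\nu b)^{-1}\},\qquad\operatorname{var}\hat\theta_x\le C(\nu b^3)^{-1},$$
$$|\mathrm E\hat y_I(t)-\log h(t)|\le C\{\ell^s+(\nu\ell)^{-1}\},\qquad\operatorname{var}\hat y_I(t)\le C(\nu\ell)^{-1}.$$
*If $\nu b$ and $\nu\ell$ are at least $\log n_1$, each of the following holds with probability at least $1-n_1^{-3}$:*
$$|\theta_x-f'(x)|\le C\Big\{b^{s-1}+\Big(\frac{\log n_1}{\nu b}\Big)^{1/2}\Big\},\qquad|\hat y_I(t)-\log h(t)|\le C\Big\{\ell^s+\Big(\frac{\log n_1}{\nu\ell}\Big)^{1/2}\Big\}.$$
*At the right end of $I$ the same holds for left limits.*

*Proof.* On a clean interval, $h$ is a multiple of $g$. So it has bounded Hölder norm there, and $h'/h=f'$. The linear estimates of $h(x)$, $h'(x)$ and $h(t)$ have biases of order $b^s$, $b^{s-1}$ and $\ell^s$, and variances of order $(\nu b)^{-1}$, $(\nu b^3)^{-1}$ and $(\nu\ell)^{-1}$. The functions $1/\chi$ and $\log\chi$ are bounded, with two bounded derivatives. Taylor expansion and the independence of $\mathcal Z$ and $\mathcal Z'$ give the moment bounds. Bernstein's inequality for Poisson sums gives the rest. □

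**Lemma A.2.** *Divide an interval $I$ of length $\ell$ into $B\ge4q$ equal bins, and let $\mathcal X$ contain at least half of their centres. Every polynomial $P$ of degree less than $q$ satisfies*
$$\sup_IP^2\le CB^{-1}\sum_{x\in\mathcal X}P(x)^2.$$
*For each subinterval $I'$, there are weights with $\sum_{\mathcal X}w_x^2\le C\ell^2/B$ such that $\sum_{\mathcal X}w_xP(x)=\int_{I'}P$ for all such $P$.*

*Proof.* At no fewer than $B/4$ centres, $P^2$ is at most twice its average over $\mathcal X$. Among these we can choose $q$ points at mutual distances at least $\ell/(8q)$. Lagrange interpolation proves the first claim. The second follows by duality. □

**Lemma A.3.** *Let at most $e^M$ subspaces of $L_2[0,1)$ be given, each of dimension at most $M$, where $M\ge1$. Let $\Delta^2\ge M/n_0$. There is an estimator based on the controls whose risk is at most $C\Delta^2$ for every density $g\le e^L$ within distance $\Delta$ of one of the subspaces.*

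*Proof.* We use the net argument of Birgé (1983). Take a maximal $\Delta$-separated set in each subspace. Keep the points within $2\Delta$ of $\{u:0\le u\le e^L\}$, and truncate them to $[0,e^L]$. The resulting finite family contains some $u_0$ with $\|u_0-g\|\le2\Delta$. For $x\ge1$, at most $(Cx)^M$ of its members lie within $x\Delta$ of $g$.

Let $\hat u$ minimize $\|u\|^2-2n_0^{-1}\sum_iu(X_i)$ over the family. If $\|u-g\|\ge4\Delta$, Bernstein's inequality shows that $u$ does at least as well as $u_0$ with probability at most $\exp(-cn_0\|u-g\|^2)$. Summing over dyadic shells gives $\Pr(\|\hat u-g\|>x\Delta)\le Ce^{-cx^2}$ for $x\ge C$. □

**Proof of the upper bound in Theorem 3.1.** Let $\ell_*=2^{-j_*}$ be the smallest dyadic length not less than $\max(\ell_\rho,n_1^{-1/(2s+1)})$, and put $\delta=\ell_*^s$. It suffices to attain risk $C\delta^2$. In this proof only, set
$$m_j=(n_1\delta\ell_j^{s+1})^{1/2}\quad(j\ge j_*),\qquad m_*=m_{j_*}\ge1,\qquad k=d/m_*=k(\ell_*),$$
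and let $J$ be the first level with $m_J<1$. Call a dyadic interval of level $j$ *crowded* if it contains more than $m_j$ cut points.

*Blocks.* Make each crowded interval of level $j_*$ a block by itself. Group the other intervals of that level greedily, from left to right, into blocks of consecutive intervals with at most $m_*$ cut points. Two adjacent blocks together contain more than $m_*$ cut points, so there are at most $2k+1$ blocks. If $k\le1$ there is a single block, and it is of the second kind.

Fix a block $Q$ of the second kind, with left end $t_Q$. Starting from its intervals of level $j_*$, halve an interval whenever its level is below $J$ and neither half is crowded. A terminal interval of level $j<J$ is uncrowded and has a crowded half, so there are at most $m_*/m_{j+1}$ of them. The terminal intervals of level $J$ are clean. They form at most $m_*+1$ maximal runs, since successive runs are separated by a cut point.

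*Increments.* On a terminal interval of level $j<J$, take $B=\lceil20qm_j\rceil\asymp m_j$ bins. Estimate the increment of $f$ over any subinterval by $\sum w_x\hat\theta_x$, using the weights of Lemma A.2 on the clean bins. The function $f'$ is within $C\ell_j^{s-1}$ of a polynomial of degree less than $q$, and $\sum|w_x|\le C\ell_j$. By Lemma A.1, the bias and variance are at most
$$C(\ell_j^s+B/\nu)\le C\ell_j^s\qquad\text{and}\qquad CB^2/(\nu\ell_j)\le C\delta\ell_j^s.$$
On a clean run, estimate an increment of $f$ by the difference of two values $\hat y_I$, with each $I$ of level $J$. Since $(\nu\ell_J)^{-1}\asymp\delta\ell_J^s$, the same two bounds hold with $j=J$.

Add these increments to estimate $f(t)-f(t_Q)$. They use disjoint parts of the Poisson processes and are therefore independent. Also
$$\sum_{j=j_*}^J\frac{m_*}{m_j}\ell_j^s=\delta\sum_{j=j_*}^J(\ell_j/\ell_*)^{(s-1)/2}\le C\delta .$$
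So the total bias is at most $C\delta$ and the total variance at most $C\delta^2$, uniformly in $t\in Q$. Let $\hat f(t)$ be this estimate truncated to $[-2L,2L]$, and put $\hat f=0$ on crowded blocks.

*Controls.* If $k\le1$, normalizing $e^{\hat f}$ gives risk $C\delta^2$. Otherwise $k\le n_0\delta^2$ by (A.2). Let $\mathcal P$ be the partition into blocks. On a crowded block, $g$ is within $C\delta$ of a polynomial of degree at most $q$. Hence $\mathrm E\operatorname{dist}\{g,\mathcal S(\mathcal P)\}^2\le C\delta^2$. Given the cases, the orthogonal series estimator in $\mathcal S(\mathcal P)$ based on the controls has integrated variance at most $e^L\dim\mathcal S(\mathcal P)/n_0\le C\delta^2$. □

We now return to the values of $m_j$ and $J$ in Section 2, and define crowded intervals with respect to them.

**Lemma A.4.** *For suitable $c_0$ and $C_1$, with probability at least $1-C/n_1$,*
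$$\sup_I|\hat P_I-f'|\le C_1\ell_j^{s-1}$$
*for every uncrowded dyadic interval $I$ of every level $j\le J$.*

*Proof.* Write $\ell=\ell_j$ and $b=\ell/B$. By (2.1),
$$B\ge cn_1^\eta,\qquad\nu b^3\log n_1\asymp\ell^{2-2s},\qquad c(n_1\log n_1)^{-1/3}\le b\le Cn_1^{-\eta}.$$
Thus there are $O(n_1)$ bins over all levels, and $\{\log n_1/(\nu b)\}^{1/2}\asymp\ell^{s-1}b\log n_1=o(\ell^{s-1})$. By Lemma A.1, outside an event of probability $O(n_1^{-2})$, we have $|\theta_x-f'(x)|\le C\ell^{s-1}$ in all clean bins. Condition on a value of $\mathcal Z'$ for which this holds.

Since $\ell^{s-1}\ge1/n_1$, some candidate polynomial $P_0$ has $\sup_I|P_0-f'|\le C\ell^{s-1}$. For small $c_0$, it follows that $\Lambda|\theta_x-P_0(x)|\le\frac12$ in clean bins. At least 95% of the bins of an uncrowded $I$ are clean, and $\phi\ge0.95$ on $[-\frac12,\frac12]$. By (2.2), the expected criterion at $P_0$ is at least $0.95^2-0.05>0.85$.

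Next, $\Lambda^2\psi_x^2/\nu^2\le C\log n_1/(\nu b)\to0$. For each fixed integer $p$, all large $n_1$ and $|\lambda|\le\Lambda$, we therefore have
$$\mathrm E|W_x(\lambda)|^{2p}=\exp\Big[\nu\int\{(1+\lambda^2\psi_x^2/\nu^2)^p-1\}h\Big]\le\exp\Big(\frac{Cp\Lambda^2}{\nu b^3}\Big)\le n_1^{Cc_0^2p}.$$
Here $C$ does not depend on $p$ or $c_0$. Choose $c_0$ so that also $Cc_0^2\le\eta/2$. By Jensen's inequality the same moment bound holds for $U_x(y)$.

The bins are independent. By the Marcinkiewicz–Zygmund inequality, the centred criterion at any $P$ has $2p$th moment at most $C_pn_1^{-\eta p/2}$. The number of pairs $(I,P)$ is polynomial in $n_1$. Taking $p$ large, we find that all criteria are within $0.025$ of their expectations with probability at least $1-C/n_1$.

On that event, the expected criterion evaluated at $P=\hat P_I$ is at least $0.8$. Since $\phi(z)\le\frac12$ for $|z|\ge2$, at least 60% of the bins have $|\theta_x-\hat P_I(x)|\le2/\Lambda$. At least half of all bins have this property and are clean. At their centres, $|\hat P_I-P_0|\le C\ell^{s-1}$. Lemma A.2 completes the proof. □

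**Proof of the upper bound in Theorem 3.2.** Let $\ell_*=2^{-j_*}$ be the smallest dyadic length not less than $\max\{\ell_\rho,n_1^{-(a-\epsilon)/(2s)}\}$, and put $\delta=\ell_*^s$. Again it suffices to attain risk $C\delta^2$.

Write $k_j=d/m_j=k(\ell_j)$ and $k_*=k_{j_*}$. Let $E_j$ be the union of the crowded intervals of level $j$, so that $|E_j|\le k_j\ell_j$. Because $s>1$, the sequence $k_j\ell_j$ increases geometrically in $j$, while $k_j\ell_j^s$ decreases geometrically.

We have $m_{j_*}\ge n_1^{\epsilon/3}$. Hence $J>j_*$ and $m_J^\sigma\le m_{j_*}^{\sigma-1}$. Since $\ell_j^s$ is proportional to $m_j^\sigma$, this gives $d\ell_J^s\le k_j\ell_j^s$ for $j\le j_*$. Consequently
$$\sum_{i\le j}k_i\ell_i\le Ck_j\ell_j,\qquad d\ell_J^s+\sum_{j<i\le J}k_i\ell_i^s\le Ck_j\ell_j^s\qquad(j\le j_*).\tag{A.3}$$

Work on the event of Lemma A.4. We have $\log n_1/(\nu\ell_J)=4\ell_J^{2s}(\log n_1)^2/m_J^3=o(\ell_J^{2s})$. By Lemma A.1 we may also assume that the errors $\varepsilon_i=\hat y_i-\log h(t_i)$ satisfy $|\varepsilon_i|\le C\ell_J^s$ for all clean $T_i$. The excluded events add $O(1/n_1)$ to the risk.

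*The error of $\hat f$.* In Step 2, all intervals that precede the first crowded level at $t$ contain $f'(t)$. Therefore
$$|\hat P(t)-f'(t)|\le C\ell_J^{s-1}+C\sum_{j\le J}\ell_j^{s-1}1_{E_j}(t).\tag{A.4}$$
Call $T_i$ *good* if $T_i\cup T_{i+1}$ is clean and $T_i$ lies outside $E=\bigcup_{j\le J}E_j$. Call it *bad* otherwise, or if it is the last interval.

For good $T_i$, the untruncated value of $\xi_i$ is $\varepsilon_{i+1}-\varepsilon_i+\int_{T_i}(f'-\hat P)$. If $C_2$ is large enough, no truncation occurs, and $D=\hat f-f$ satisfies
$$D(t_{i+1})-D(t_i)=\varepsilon_{i+1}-\varepsilon_i .$$
Thus $D$ oscillates by at most $C\ell_J^s$ on any run of good intervals. On the closure of a bad interval, it oscillates by at most $C_2\ell_J^s+\int_{T_i}|\hat P-f'|$.

Let $d(I)$ be the number of cut points in $I$, and define the measure
$$\mu(I)=\ell_J^s\,d(I)+\sum_{j\le J}\ell_j^{s-1}|I\cap E_j|.$$
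A dyadic interval $I$ of level at most $J$ contains at most $2d(I)+1$ bad intervals outside $E$. Each $T_i\subset E$ has $\mu(T_i)\ge\ell_J^s$. The number of good runs in $I$ exceeds the number of bad intervals by at most one. With (A.4), these facts give
$$\operatorname{osc}_ID\le C\{\ell_J^s+\mu(I)\}.\tag{A.5}$$

If $k_*\le1$, then $E_j$ is empty for $j\le j_*$, and $\mu[0,1)\le C\delta$ by (A.3). Hence
$$\sup_t|\check g(t)-g(t)|\le C\delta,\tag{A.6}$$
which settles this case.

*A partition with few intervals.* Now let $k_*>1$, so that $k_*\le n_0\delta^2$ by (A.2). For dyadic $I$, put
$$e_I=\min\{|I|^s,\ \ell_J^s+\mu(I)\}.$$
By Taylor's theorem and (A.5), on $I$ the function $g$ is uniformly within $Ce_I$ of either a polynomial of degree at most $q$ or a multiple of $e^{\hat f}$.

Fix $j\le j_*$. We claim that, at any one level, at most $Ck_j$ intervals have $e_I>2\ell_j^s$. There are none at level $j$ or finer. By (A.3), $E_0\cup\dots\cup E_j$ consists of at most $Ck_j$ intervals of level $j$, so it meets at most $Ck_j$ intervals of any coarser level. Its complement has $\mu$-measure at most $Ck_j\ell_j^s$, again by (A.3). Each remaining interval with $e_I>2\ell_j^s$ has $\mu(I)>\ell_j^s$, and the claim follows.

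Since $k_j=k_*(\ell_j^s/\delta)^{-1/\sigma}$ and $e_I\le1$, the claim implies that, at every level,
$$\#\{I:e_I>2x\delta\}\le Ck_*x^{-1/\sigma}\qquad(x\ge1).\tag{A.7}$$

Following Birman and Solomjak (1967), start from $[0,1)$ and halve $I$ whenever $|I|e_I^2>4\delta^2/k_*$. Levels $i$ with $2^i<k_*$ contribute at most $2k_*$ splits. At the other levels, apply (A.7) with $x=(2^i/k_*)^{1/2}$ and sum the geometric series. The procedure ends with a partition $\mathcal P$ of at most $M_0=\lceil Ck_*\rceil$ intervals, and
$$\operatorname{dist}\{g,\mathcal S(\mathcal P)\}^2\le C\sum_{I\in\mathcal P}|I|e_I^2\le C\delta^2 .$$
There are at most $4^{M_0}$ dyadic partitions with at most $M_0$ intervals. The corresponding spaces depend only on the cases. Apply Lemma A.3 conditionally on the cases, with $M=(q+2)M_0$ and $\Delta$ a large multiple of $\delta$. □

The lower bound for unknown cut points rests on the next lemma. It shows that about one random jump per bin is enough to conceal a smooth drift almost completely.

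**Lemma A.5.** *Let $n_1$ be large and $n_1^{-1/2}\le b\le1$. Put*
$$p=\lceil\log n_1\rceil,\qquad A=e^{-2}\{p/(8n_1b)\}^{1/2},$$
*and let $\gamma>0$ satisfy $\gamma bp/A\le\frac12$. To each continuously differentiable $u$ on $[0,b]$ with $u(0)=0$ and $|u'|\le\gamma$, one can attach a random function*
$$H_u(t)=e^{u(t)}\prod_{\tau_i\le t}(1+z_i),\qquad|z_i|\le A,$$
*whose number of factors is Poisson with mean at most one, with the following property. If $Q_u$ is the marginal law of a Poisson process with intensity $4n_1H_u$, then $Q_u$ and $Q_0$ are within $C/n_1$ in total variation.*

*Proof.* Bernstein's polynomial inequality states that $|P'(0)|\le(p/A)\sup_{[-A,A]}|P|$ when $P$ has degree at most $p$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[-A,A]$ with
$$\|\pi\|\le p/A,\qquad\int P\,\mathrm d\pi=P'(0)\quad(\deg P\le p).\tag{A.8}$$
In particular, $\int\mathrm d\pi=0$. Let $(\tau_i,z_i)$ be a Poisson process on $[0,b]\times[-A,A]$ with intensity
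$$\{\gamma|\pi|(\mathrm dz)-u'(\tau)\pi(\mathrm dz)\}\,\mathrm d\tau .$$
This is non-negative, and its total mass is $\gamma b\|\pi\|\le\frac12$.

Let $\Phi$ be a function of the observed point process with $|\Phi|\le1$. Let $F(H)$ be its expectation under the intensity $4n_1H$. For $\lambda\in[0,1]$ and $H=H_{\lambda u}$, define
$$F_\tau(z)=F\{H\cdot(1+z1_{[\tau,b]})\}=\mathrm E_H\{\Phi\,(1+z)^Ye^{-z\vartheta}\}.$$
Here $Y$ is the number of observed points in $[\tau,b]$, which given $H$ is Poisson with mean $\vartheta=4n_1\int_\tau^bH$. We have
$$\frac{\mathrm d}{\mathrm d\lambda}\mathrm EF(H_{\lambda u})=\int_0^bu'(\tau)\,\mathrm E\Big\{F_\tau'(0)-\int F_\tau(z)\,\pi(\mathrm dz)\Big\}\mathrm d\tau.\tag{A.9}$$

The first term of (A.9) comes from the factor $e^{\lambda u}$, because $u=\int u'(\tau)1_{[\tau,b]}\,\mathrm d\tau$ and $F_\tau'(0)=\mathrm E_H\{\Phi(Y-\vartheta)\}$. The second comes from the jump intensity, which is affine in $\lambda$ and has constant total mass. To obtain it, write the expectation as a series over the number of jumps and differentiate term by term. Adding a jump $(\tau,z)$ multiplies $H$ by $1+z1_{[\tau,b]}$. The differentiated series converges absolutely and uniformly in $\lambda$.

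The function $F_\tau$ is entire. By the Cauchy–Schwarz inequality, for complex $z$,
$$|F_\tau(z)|\le\{\mathrm E_H|(1+z)^Ye^{-z\vartheta}|^2\}^{1/2}=\exp(\vartheta|z|^2/2).$$
Suppose that there are at most $p$ jumps. Since $|u|\le A$ and $Ap\to0$, we have $\frac12\le H\le2$, and so $\vartheta\le8n_1b$. Then $|F_\tau|\le e^{p/2}$ on the circle of radius $e^2A$. By Cauchy's estimates, $F_\tau$ differs on $[-A,A]$ from its Taylor polynomial of degree $p$ by at most
$$e^{p/2}\sum_{i>p}e^{-2i}\le e^{-p}.$$
By (A.8), the expression in braces in (A.9) is then at most $\|\pi\|e^{-p}$ in absolute value. This event contributes at most $\gamma b\|\pi\|e^{-p}\le1/n_1$.

More than $p$ jumps occur with probability at most $1/p!$, which decreases faster than any power of $n_1$. The expression in braces is always bounded by $\vartheta^{1/2}+\|\pi\|$, and $\mathrm E\vartheta\le Cn_1$. By the Cauchy–Schwarz inequality, this event contributes $o(1/n_1)$. Integrating (A.9) over $\lambda\in[0,1]$ proves the lemma. □

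**Proof of the lower bounds in Theorems 3.1 and 3.2.** Taking $v=0$ leaves at most $2n_1$ observations from $g$. The classical one-sample argument therefore gives the bound $cn_1^{-a}$ (see Tsybakov 2009, Chapter 2). It remains to obtain $c\rho_\kappa$, and for this we may take $n_1$ large.

*The densities.* Put
$$\ell=\ell_\rho,\qquad k=\lceil\max(1,n_0\ell^{2s})\rceil,\qquad m=\Big\lfloor\frac d{1000\,k(\ell)}\Big\rfloor .$$
By (A.1), $k\le2/\ell$ and $km\le d/500$. If $m=0$, then $\ell^{2s+1}\le C/n_1$, and the classical bound suffices. Otherwise
$$m^2\asymp n_1\ell^{2s+1}\quad(\kappa=2),\qquad m^3\asymp\ell^{2s+1}n_1\log n_1\quad(\kappa=3).\tag{A.10}$$

Divide $[0,1)$ into $k$ equal cells, and halve each cell. At both ends of every half-cell, mark a *ramp* of length $\ell/16\le1/(8k)$. Let $\delta=c_1\ell^s$, with $c_1$ small. A *plateau* on a half-cell rises from $0$ to $\delta$ along the first ramp, stays at $\delta$, and returns to $0$ along the second ramp. On the ramps it is a rescaled copy of a fixed infinitely differentiable monotone step.

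For $\omega\in\{0,1\}^k$, let $u_\omega$ have a plateau in the left or right half of cell $i$ according to $\omega_i$, and vanish elsewhere. Put $g_\omega=e^{u_\omega}/\int e^{u_\omega}$. The normalizing constant does not depend on $\omega$, and (C1) holds for small $c_1$. Also $|u_\omega'|\le\gamma$, where $\gamma=C\delta/\ell$.

Changing one coordinate of $\omega$ changes $g_\omega$ in one cell only, by a squared $L_2$ distance of order $\delta^2/k$. The squared Hellinger distance between the two laws of the control sample is at most $Cn_0\delta^2/k\le Cc_1^2$.

We shall attach to each $\omega$ an admissible $h$, or a prior on such $h$, so that the laws of the cases for neighbouring $\omega$ are within $\frac14$ in total variation. For small $c_1$, the joint laws of both samples are then within $\frac12$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a risk of at least $ck\cdot\delta^2/k\ge c\rho_\kappa$, as required.

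For both constructions, divide each of the $4k$ ramps into $m$ bins of width $b=\ell/(16m)$. These bins have at most $8km$ endpoints.

*Known cut points.* Take the bin endpoints as cut points. On a bin with left end $x$, put $H(t)=\exp\{u_\omega(t)-u_\omega(x)\}$. Off the ramps put $H=1$, and let $h_\omega=H/\int H$. Then $\log(h_\omega/g_\omega)$ is a step function with these cut points and is bounded by $C\delta\le L$.

Again the normalizing constant does not depend on $\omega$. We have $|H-1|\le C\delta/m$, and changing one coordinate affects only four ramps. By (A.10), the squared Hellinger distance between the two laws of the case sample is at most
$$Cn_1\ell\delta^2/m^2\le Cc_1^2.$$
For small $c_1$, this proves the lower bound in Theorem 3.1.

*Unknown cut points.* By (A.10), $b\ge c(n_1\log n_1)^{-1/3}\ge n_1^{-1/2}$. In the notation of Lemma A.5,
$$\gamma bp/A\le Cc_1\ell^{s-1}(n_1b^3\log n_1)^{1/2}\le Cc_1\le\tfrac12 .$$
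Independently on each bin, with left end $x$, let $H$ be the random function of Lemma A.5 for the drift $u_\omega(x+\cdot)-u_\omega(x)$. Off the ramps put $H=1$. There are at most $n_1^{1/2}$ bins. So the marginal law of a Poisson process with intensity $4n_1H$ is within $Cn_1^{-1/2}$ of a law that does not depend on $\omega$.

Let $\Omega$ be the event that there are at most $400km$ random jumps in total and at most $p$ in each bin. By Markov's inequality and a union bound, $\Pr(\Omega)\ge0.99-n_1^{1/2}/p!\ge0.98$.

On $\Omega$, put $h=H/\int H$. Then $\log(h/g_\omega)$ is a step function with at most $408km\le d$ jumps, and it is bounded by $C(\delta+Ap)\le L$. Thus the law of $h$ given $\Omega$ is an admissible prior. Conditioning on $\Omega$ changes each marginal law by at most $0.02$.

Finally, $H\ge\frac12$ on $\Omega$, so the Poisson process has at least $n_1$ points with probability $1-o(1)$. When it does, $n_1$ of its points chosen at random are, given $H$, an independent sample from $h$. The laws of the cases under any two values of $\omega$ are therefore within $0.04+o(1)$ in total variation. This proves the lower bound in Theorem 3.2. □

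**Proof of Theorem 4.1.** For bounded $n_0$, we have $\rho_\kappa\to0$ if and only if $N_\kappa\to\infty$. Part (i) follows from Theorems 3.1 and 3.2.

Part (ii) is trivial if $N_3\le1$. Otherwise, apply the proof of the upper bound in Theorem 3.2 with $n_0=0$. Then $k_*\le1$, so (A.6) holds with probability at least $1-C/n_1$, and the loss is bounded on the complementary event. Steps 1–3 do not involve $d$. □
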